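\documentclass[letterpaper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\pp}{\mathfrak p}
\newcommand{\qq}{\mathfrak q}
\newcommand{\ww}{\mathfrak w}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L_0}
\newcommand{\Ham}{\operatorname{Ham}_c}

\begin{document}

\title[Legendre preservation or universality]{Legendre Preservation or Universality:\\ A Dichotomy for Symplectic Reservoirs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A structure-preserving architecture is specified by an invariant and by the updates that respect it. For Legendre duality on a cotangent bundle $T^*Q$, Fong, Tanaka and Aihara identified these updates and realized them by Hamiltonians that are affine in the momentum. We study what can be represented once a single further ingredient is added.

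Geometrically, we prove that the Legendre preserving maps and any one symplectomorphism that does not preserve the fibres generate a group approximating every compactly supported Hamiltonian diffeomorphism. For $Q=\R^n$, the Legendre preserving maps thus form a maximal closed subgroup of the symplectomorphism group.

Dynamically, we add a fixed smooth Hamiltonian $H_0$ that can only be run forward in time. If $Q$ is non-compact, the resulting reservoir is universal if and only if $H_0$ is not affine in the momentum. No assumption is made on the growth of $H_0$ or on the topology of $Q$. If $Q$ is compact, no fibrewise convex $H_0$ is universal.

In particular, Newton's equation with a time-dependent potential on a Riemannian manifold approximates every compactly supported Hamiltonian diffeomorphism if and only if the manifold is non-compact, and it then does so in arbitrarily short time.
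\end{abstract}

\maketitle

\noindent\textbf{Keywords.} Symplectic Geometry, Legendre Duality, Reservoir Computing, Universal Approximation, Geometric Control

\section{Introduction}

Building an invariant into a representation restricts what the representation can express. A designer therefore needs to know which updates preserve the invariant, and also what is gained by relaxing it. One might expect a ladder of larger and larger architectures, each with a weaker conservation law.

We examine this for Legendre duality. Here the state is a point $(q,p)\in T^*Q$, and the invariant is the family of \textbf{Legendre graphs}
\[
L_\psi=\{(q,p):p=d\psi(q)\}.
\]
Fong, Tanaka and Aihara \cite[Theorem 4.4]{FTA25} showed that the symplectomorphisms preserving this family are the maps $\tau_{d\chi}\circ f^\sharp$, where $f$ is a diffeomorphism of $Q$ and
\[
\tau_\beta(q,p)=(q,p+\beta(q)),\qquad f^\sharp(q,p)=\bigl(f(q),Df(q)^{-\top}p\bigr).
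\]
Their Hamiltonian Symplectic Reservoirs produce such maps from input-driven Hamiltonians $\langle p,A(q)\rangle+V(q)$. These Hamiltonians exclude every term that is nonlinear in $p$, including a kinetic energy. Putting one such term back gives the following diagram:
\[
\left\{\begin{array}{c}\text{Legendre preserving inputs},\\ \text{one fixed Hamiltonian }H_0\end{array}\right\}
\xrightarrow{\ \text{composition and limits}\ }
\boxed{\{\text{attainable maps}\}}.
\]
Our question concerns the boxed set:
\begin{center}
\textit{Once Legendre duality is broken, does any constraint other than the Hamiltonian structure remain?}
\end{center}

If the added ingredient can be inverted, the answer is no on every manifold. A recurrent system, however, only runs forward. Its updates form a semigroup, so Poisson brackets with $H_0$ are not directly available. We show that the answer then depends on $Q$. On a non-compact manifold, such as the parameter space of a regular exponential family, no constraint remains for any $H_0$ that is not affine in $p$. On a compact manifold, a convex $H_0$ leaves behind an inequality between pairs of Legendre graphs.

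\subsection{Related Work}

Universality of symplectic networks \cite{JZZ20} rests on Turaev's theorem that compositions of H\'enon-like maps approximate all symplectomorphisms of $\R^{2n}$ \cite{Tur03}. Berger and Turaev \cite{BT22} proved that the flows of all Hamiltonians $v(q)$ and $\tau(p)$ generate a dense group on tori, annuli and Euclidean spaces. Networks with other explicit layers, including fibre-preserving layers and their duals, are studied in \cite{Tap24,He26}, and holomorphic density properties in \cite{HK26}. These results concern particular families of generators, whose inverses are available.

Statements in which an arbitrary extra generator suffices are known in other settings. Lloyd and Braunstein \cite{LB99} observed that quadratic Hamiltonians and one nonlinear polynomial generate all polynomial Hamiltonians of quantum optics. Gromov \cite{Gro86} proved a maximality theorem for the symplectic group inside the volume-preserving group.

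The closest forward-time result known to us is due to Kazandjian, Pozzoli and Sigalotti \cite{KPS25}. They treat the drift $|p|^2/2$ with finitely many control potentials, and obtain small-time controllability at the level of diffeomorphisms for $Q=\R^n$ and at the level of densities for the torus. We do not limit the number of inputs, but we allow an arbitrary drift and an arbitrary manifold. We also show that on the torus the statement for diffeomorphisms fails in the uniform norm, even with all potentials available.

Several of our tools are borrowed. The cone of attainable Hamiltonians is the Lie saturate of Jurdjevic and Kupka \cite{JK81}. The rescaling in Section~\ref{sec:cones} is modelled on Zalcman's lemma \cite{Zal75}, and the oscillating potentials used there are the simple laminates of the calculus of variations. Extracting gradient flows from a kinetic energy by large kicks is a device from \cite{BP24}. The one-sided character of fibrewise convex flows is a theme of \cite{BiP92}. On $\R^n$ it is classical that free motion can be undone by completing a period of a harmonic oscillator. Our main construction supplies a substitute for this oscillator on every non-compact manifold.

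\subsection{Contributions}

The argument has three steps. We first extract kinetic energies of one sign from an arbitrary $H_0$. We then show that kinetic energies of both signs generate everything. We finally decide when one sign produces the other.

\begin{itemize}
\item In Section~\ref{sec:domain}, we define Legendre-driven reservoirs and their attainable Hamiltonians.
\item In Section~\ref{sec:cones}, we prove that an invariant cone containing one Hamiltonian that is not affine in $p$ contains all positive or all negative semidefinite quadratic forms in $p$ (Theorem~\ref{thm:cone}).
\item In Section~\ref{sec:max}, we deduce the maximality of the Legendre preserving maps (Theorem~\ref{thm:max}).
\item In Section~\ref{sec:reversal}, we construct periodic Hamiltonians over every non-compact manifold and prove the \textbf{dichotomy} between fibre preservation and universality (Theorem~\ref{thm:main}). We then establish the obstruction on compact manifolds (Theorem~\ref{thm:closed}).
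\item In Appendix~\ref{app:newton}, we treat Newtonian dynamics, with potentials as the only inputs (Theorem~\ref{thm:newton}).
\end{itemize}

Throughout, $Q$ is a connected smooth manifold of dimension $n\ge1$ without boundary, and $\pi:T^*Q\to Q$ is the projection. Unless stated otherwise, limits are taken in $C^\infty$ on compact sets. In a chart, $B_r$ is the open ball of radius $r$ about the origin.

\section{Domain of discourse: Legendre-driven reservoirs}
\label{sec:domain}

We write $\phi^t_G$ for the local flow of a Hamiltonian $G$, and $\{F,G\}=\partial_qF\cdot\partial_pG-\partial_pF\cdot\partial_qG$. The group of compactly supported Hamiltonian diffeomorphisms of $T^*Q$ is $\Ham$. We also use the following notation.
\begin{itemize}
\item $\pp$ is the space of smooth functions $\langle p,A(q)\rangle+V(q)$.
\item $\qq^+$ is the cone of smooth functions that are positive semidefinite quadratic forms on each fibre, and $\qq^-=-\qq^+$.
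\item $\cL$ is the group of maps $\tau_{d\chi}\circ f^\sharp$, where $\chi\in C_c^\infty(Q)$ and $f$ is the endpoint of a compactly supported isotopy starting at the identity.
\end{itemize}

\begin{definition}
\label{def:reservoir}
Let $H_0\in C^\infty(T^*Q)$. The \textbf{Legendre-driven reservoir with drift $H_0$} has as \textbf{updates} the partially defined maps
\begin{equation}
\label{eq:update}
\phi^{t_k}_{H_0+\ell_k}\circ\dots\circ\phi^{t_1}_{H_0+\ell_1},\qquad t_i\ge0,\quad \ell_i=\langle p,A_i(q)\rangle+V_i(q),
\end{equation}
where the vector fields $A_i$ and the potentials $V_i$ are smooth and compactly supported. A smooth map from an open subset of $T^*Q$ to $T^*Q$ is \textbf{attainable} if, on each compact subset $K$ of its domain, it is a $C^\infty$ limit of updates defined on $K$. The reservoir is \textbf{universal} if every element of $\Ham$ is attainable.
\end{definition}

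It is convenient to work with any \textbf{closed class} $\cA$ of smooth maps from open subsets of $T^*Q$ to $T^*Q$. By this we mean that $\cA$ contains the identity, is stable under composition, and contains every map that its members approximate on each compact subset of the domain. The attainable maps form a closed class. For an open set $\Omega\subset T^*Q$, put
\[
\ww(\Omega)=\{G\in C^\infty(\Omega):\phi_G^t\in\cA\text{ for all }t\ge0\},\qquad \ww=\ww(T^*Q),
\]
where $\phi_G^t$ is the local flow inside $\Omega$.

\begin{lemma}[Attainable Hamiltonians]
\label{lem:wedge}
Let $\cA$ be a closed class.
\begin{enumerate}[label=(\roman*)]
\item $\ww(\Omega)$ is a closed convex cone, and $\ww(\Omega)\cap(-\ww(\Omega))$ is a Lie algebra.
\item $G\in\ww(\Omega)$ if and only if $G|_{\Omega'}\in\ww(\Omega')$ for every open $\Omega'$ with compact closure in $\Omega$.
\item If $\pp\subset\ww$, then $\cL\subset\cA$. In that case, for open $U\subset Q$, the cone $\ww(T^*U)$ is invariant under composition with the group $\cL$ of the manifold $U$.
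\item If $\ww=C^\infty(T^*Q)$, then $\Ham\subset\cA$.
\item If $\cA$ is the class of attainable maps, then $\ww$ contains $H_0$ and $\pp$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is standard; compare \cite{JK81} and \cite[Proposition 2.1]{BT22}. It follows from the continuous dependence of flows on their generators, together with the Lie--Trotter and commutator formulas. These formulas converge in $C^\infty$ on compact subsets of the domain of the limiting flow. Part (ii) holds because a compact set sweeps out a compact set in finite time.

For (iii) and (iv), approximate a time-dependent Hamiltonian by one that is piecewise constant in time. Elements of $\cL$ are generated by time-dependent Hamiltonians in $\pp$, and $\phi^t_{G\circ L}=L^{-1}\circ\phi^t_G\circ L$ for $L\in\cL$.

For (v), if $\ell\in\pp$ has compact support in $q$, then $s^{-1}(H_0+s\ell)\in\ww$ tends to $\ell$ as $s\to\infty$. Such $\ell$ are dense in $\pp$.
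\end{proof}

\section{Attainable Hamiltonians as invariant cones}
\label{sec:cones}

This section determines what $\ww$ must contain, using only positive combinations and invariance under $\cL$.

\begin{definition}
An \textbf{invariant set} is a closed convex set $\cC\subset C^\infty(T^*Q)$ such that $0\in\cC$, $\cC+\pp=\cC$, and $G\circ L\in\cC$ for all $G\in\cC$ and $L\in\cL$. It is an \textbf{invariant cone} if it is also a cone. We write $\overline\cC$ for its weak closure in the space of distributions, identifying functions with distributions through the Liouville volume.
\end{definition}

The set $\overline\cC$ is convex and $\cL$-invariant. It is also stable under adding locally bounded measurable functions that are affine in $p$. In particular, the first-order Taylor polynomial in $p$ at $p=0$ can be subtracted from the functions occurring below. We call this \textbf{removing the affine part}.

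\begin{lemma}[Weak limits]
\label{lem:weak}
If $\cC$ is an invariant set, then $\overline\cC\cap C^\infty(T^*Q)=\cC$.
\end{lemma}

\begin{proof}
Let $G$ be smooth and not in $\cC$. By the Hahn--Banach theorem there are a compactly supported distribution $\mu$ and a number $a$ with $\langle\mu,G\rangle<a$ and $\mu\ge a$ on $\cC$.

Choose $\ell_1,\dots,\ell_m\in\pp$, compactly supported in $q$, whose Hamiltonian vector fields span the tangent spaces near $\operatorname{supp}\mu$. Put $L_s=\phi^{s_1}_{\ell_1}\circ\dots\circ\phi^{s_m}_{\ell_m}\in\cL$. Let $\mu'$ be the average of $(L_s)_*\mu$ against a smooth probability density concentrated near $s=0$. For $z$ near $\operatorname{supp}\mu$, the map $s\mapsto L_s(z)$ is a submersion near $s=0$. Hence $\mu'$ is smooth and compactly supported. It still satisfies $\langle\mu',G\rangle<a$, and $\mu'\ge a$ on $\cC$ by invariance. Thus $G\notin\overline\cC$.
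\end{proof}

We shall also average within a single chart, taken to have image $\R^n$. Fix $\chi_0\in C_c^\infty(B_6)$ equal to $1$ on $B_5$. For $w=(x,\xi)\in\R^{2n}$ with $|w|\le2$, let $L_w\in\cL$ be the time-one map of $\chi_0(q)(\langle p,x\rangle-\langle\xi,q\rangle)$. It is the translation by $w$ over $B_3$, and the identity outside $\pi^{-1}(B_6)$. For a probability measure $\sigma$ on $\{|w|\le 2\}$, set
\[
G^\sigma=\int G\circ L_w\,\sigma(dw).
\]
This operation preserves both $\cC$ and $\overline\cC$.

\begin{lemma}[Quadratic forms]
\label{lem:quadratic}
Let $\cC$ be an invariant set, and let $g\in\overline\cC$ be a nonzero quadratic form in $p$ whose coefficients are distributions on $Q$. Then $\cC$ contains $\qq^+$ or $\qq^-$. If $g$ is smooth near a point $q_0$ and takes a positive (respectively negative) value over $q_0$, then $\cC$ contains $\qq^+$ (respectively $\qq^-$).
\end{lemma}

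\begin{proof}
Averaging over the cotangent lifts $L_{(x,0)}$ in a suitable chart makes $g$ smooth and nonzero near some point. So it suffices to prove the last assertion. Replacing $\cC$ by $-\cC$ if necessary, we may take the value to be positive. Choose coordinates centred at $q_0$ with $g^{11}(0)>0$.

Let $\chi\ge0$ be a nonzero bump function supported where $g$ is smooth and $g^{11}>0$. Let $s:\R\to[0,1]$ be a smooth nondecreasing step from $0$ to $1$, with $s'$ compactly supported. For small $\eps>0$, the formula
\[
f_\eps(q)=q+u(q)e_1,\qquad u=\eps^{1/2}\chi(q)\,s(q^1/\eps),
\]
defines a diffeomorphism with $f_\eps^\sharp\in\cL$, because $1+\partial_1u>0$. The pairing of $g\circ(f_\eps^{-1})^\sharp$ with a test function $\zeta$ has a contribution from outside a neighbourhood of $\operatorname{supp}\chi$ that does not depend on $\eps$. The remaining contribution is
\[
\int\zeta(f_\eps(q),p)\;g_q(p+p_1du,\,p+p_1du)\;(1+\partial_1u)\,dq\,dp .
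\]
Here $du=\eps^{-1/2}\chi\,s'(q^1/\eps)\,dq^1+O(\eps^{1/2})$. It follows that, weakly,
\[
\eps^{1/2}\,g\circ(f_\eps^{-1})^\sharp\longrightarrow\Bigl(\int s'^3\Bigr)\chi^3g^{11}\,\delta(q^1)\,p_1^2 .
\]
Since $\overline\cC$ is convex and contains $0$, and $\eps^{1/2}\to0$, every positive multiple of this limit lies in $\overline\cC$.

The distributions whose positive multiples all lie in $\overline\cC$ form a closed convex $\cL$-invariant cone. Shrinking $\chi$ shows that this cone contains $\delta_{q_0}(q)\,p_1^2$. Compactly supported isotopies act transitively on the lines in $TQ$, so the cone contains $\delta_{q_1}(q)\langle p,v\rangle^2$ for all $q_1\in Q$ and $v\in T_{q_1}Q$. Every element of $\qq^+$ is a weak limit of sums of such distributions. Lemma~\ref{lem:weak} completes the proof.
\end{proof}

\begin{lemma}[Laminates]
\label{lem:laminate}
Let $\cC$ be an invariant set, let $G\in\cC$, and let $B$ be a ball in a chart. Let $\nu$ be a probability measure on $\R^n$ with mean zero, supported on two points. Then $\overline\cC$ contains the function equal to $\int G(q,p+b)\,\nu(db)$ over $B$ and to $G$ elsewhere.
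\end{lemma}

\begin{proof}
Write $\nu=\theta\delta_{(1-\theta)b}+(1-\theta)\delta_{-\theta b}$. For a smooth $1$-periodic function $\varsigma$ and $\chi\in C_c^\infty(B)$, let $\psi_j=j^{-1}\chi(q)\,\varsigma(j\,b\cdot q)$. As $j\to\infty$, the functions $G\circ\tau_{d\psi_j}$ converge weakly to
\[
\int_0^1G\bigl(q,p+\chi(q)\varsigma'(t)b\bigr)\,dt .
\]
Now let $\chi$ tend boundedly to the indicator of $B$. Let $\varsigma'$ tend boundedly to the function equal to $1-\theta$ on $(0,\theta)$ and to $-\theta$ on $(\theta,1)$.
\end{proof}

We would like to obtain a quadratic form from an arbitrary Hamiltonian by Taylor expansion in $p$. The fibre dilation needed for this is not symplectic. A cotangent lift does dilate the fibres over a small ball, but then the Hamiltonian over the rest of $Q$ dominates, and in a cone it cannot be subtracted. The next proof resolves this according to the growth of the fibre Hessian $D_p^2G$.

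\begin{theorem}[Invariant cones]
\label{thm:cone}
An invariant cone $\cC\ne\pp$ contains $\qq^+$ or $\qq^-$. If $\cC$ contains a bounded function that is not in $\pp$, then it contains both.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:quadratic}, the first assertion follows if we derive a contradiction from the assumption
\begin{equation}
\label{eq:noform}
\overline\cC\text{ contains no nonzero quadratic form in $p$ with distribution coefficients.}
\end{equation}

\emph{Step 1: after averaging in a chart, the Hessian is bounded over $B_1$.}
Fix $G\in\cC$, a chart, and $0<r\le1/4$. Take an even smooth probability density supported in the unit ball of $\R^{2n}$, and let $\rho_m$ be its rescaling to radius $r2^{-m}$. For $m\ge1$ put
\[
\sigma_m=\rho_m*\rho_{m+1}*\cdots,\qquad k_m=D_p^2\,G^{\sigma_m}.
\]
The measures $\sigma_m$ are supported in the ball of radius $r$, and $k_m=\rho_m*k_{m+1}$ over $B_2$. We claim that $k_1$ is bounded on $\pi^{-1}(B_1)$.

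For $\nu$ as in Lemma~\ref{lem:laminate}, write $k_m^\nu(q,p)=\int k_m(q,p+b)\,\nu(db)$. Suppose first that $\Lambda=|k_1^\nu(q_0,0)|$ tends to infinity along a sequence of pairs $(q_0,\nu)$ with $q_0\in B_1$.

For each pair, let $M_m$ be the maximum of $|k_m^\nu|$ on the closed ball of radius $R_m$ about $(q_0,0)$, where $R_1=0$ and $R_{m+1}=R_m+2r2^{-m}\le1/2$. The sequence $(M_m)$ is bounded, and $M_1=\Lambda$. Put $N=2n+2$, choose $m$ maximizing $2^{-Nm}M_m$, and let $z_*$ be a point at which $M_m$ is attained. Then $M_{m+1}\le2^NM_m$. On the ball of radius $r2^{-m}$ about $z_*$, the identity $k^\nu_m=\rho_m*k^\nu_{m+1}$ therefore gives
\[
|Dk_m^\nu|\le C2^mM_m ,
\]
with $C$ independent of the pair. Set $\eps=2^{-m}\Lambda^{-1/(2N)}$. Along a subsequence we obtain
\begin{equation}
\label{eq:blowup}
M_m\eps^N\ge2^{-N}\Lambda^{1/2}\longrightarrow\infty,\qquad
M_m^{-1}k_m^\nu(z_*+\eps w)\longrightarrow g ,
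\end{equation}
locally uniformly in $w$, where $g$ is a constant matrix of norm one.

The functions $G^{\sigma_m}\circ L_{z_*}\in\cC$ form a bounded family in $C^\infty(T^*Q)$. Apply Lemma~\ref{lem:laminate} to them with the measure $\nu$ and the ball $B_\eps$, and remove the affine part. Then compose with $f^\sharp$, where $f$ is a radial diffeomorphism with $f(q)=q/\eps$ on $B_{\eps^2}$, $f(q)=q$ outside $B_{3\eps}$, and $\|Df^{-1}\|\le2$. By \eqref{eq:blowup}, the resulting element of $\overline\cC$ equals
\[
M_m\eps^2\bigl(\tfrac12g(p,p)+o(1)\bigr)
\]
over $B_{\eps^2}$, locally uniformly in $p$. Over the complement of $B_{\eps^2}$ it is locally uniformly bounded. Divide it by $M_m\eps^2\operatorname{vol}(B_{\eps^2})$, which tends to infinity by \eqref{eq:blowup}. The weak limit is $\frac12\delta_0(q)\,g(p,p)$, contrary to \eqref{eq:noform}.

Hence $|k_1^\nu(q,0)|\le C$ for all $q\in B_1$ and all $\nu$. Taking $\nu$ supported on $\{sb,-tb\}$ with $s,t>0$, we get
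\[
\bigl|s^{-1}k_1(q,sb)+t^{-1}k_1(q,-tb)\bigr|\le C(s^{-1}+t^{-1}).
\]
So $c(q,b)=\lim_{s\to\infty}s^{-1}k_1(q,sb)$ exists, and $|s^{-1}k_1(q,sb)-c(q,b)|\le C/s$. In particular $c$ is continuous. For $\psi\in C_c^\infty(B_1)$, the functions $s^{-1}G^{\sigma_1}\circ\tau_{s\,d\psi}$, with affine parts removed, converge locally uniformly to $\frac12c(q,d\psi(q))(p,p)$, extended by zero. By \eqref{eq:noform}, $c=0$. Therefore $|k_1|\le C$ over $B_1$, as claimed.

\emph{Step 2: a global element with bounded Hessian.}
Choose charts whose balls $B_{1/2}$ cover $Q$ and whose balls $B_6$ form a locally finite family. Start with an element of $\cC$ whose fibre Hessian is nonzero at some point $z$, and apply $G\mapsto G^{\sigma_1}$ in these charts successively.

At each stage take $r$ so small that the Hessian remains bounded over a neighbourhood of $\overline{B_{1/2}}$ in each earlier chart. Require also that the changes of the Hessian at $z$ sum to less than its initial norm. Each compact subset of $Q$ is affected finitely often. In the limit we obtain $G\in\cC\setminus\pp$ with $D_p^2G$ bounded over every compact subset of $Q$.

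\emph{Step 3: averaging outside a ball.}
After an exact fibre translation, we can choose a chart centred at a point $q_0$ such that
\[
g_0=\int_{B_1}D_p^2G(q,0)\,dq\ne0 .
\]
Choose smooth functions $\psi_1,\dots,\psi_d$ on $Q$ that vanish on $\overline{B_1}$ and whose differentials span $T_q^*Q$ for $q\notin\overline{B_1}$. For example, take a function vanishing exactly on $\overline{B_1}$, together with its products with the components of an embedding of $Q$ in Euclidean space.

Let $G_R$ be the average of $G\circ\tau_{d(s\cdot\psi)}$ over $s\in[-R,R]^d$, with the affine part removed. Over each compact subset of $Q$ we have $|G_R|\le C|p|^2$, uniformly in $R$. Hence a subsequence converges weakly, as $R\to\infty$, to some $G_\infty\in\overline\cC$ with the same bound. The fibre Hessian of $G_\infty$ is invariant under all the translations $\tau_{d(s\cdot\psi)}$. Thus, outside $\overline{B_1}$, the function $G_\infty$ is a quadratic form $g$ in $p$ with locally bounded coefficients. Over $B_1$ it equals $G$ with the affine part removed.

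Let $f_0:Q\setminus\{q_0\}\to Q\setminus\overline{B_1}$ be a radial diffeomorphism, equal to the identity outside $B_3$, with $\|Df_0^{-1}\|<2$. Let $f_\eps$ be radial diffeomorphisms of $Q$ with $f_\eps(q)=q/\eps$ on $B_\eps$, $f_\eps=f_0$ outside $B_{2\eps}$, and $\|Df_\eps^{-1}\|\le2$. If $g\ne0$, then $G_\infty\circ f_\eps^\sharp$ converges weakly to the nonzero quadratic form $g\circ f_0^\sharp$. If $g=0$, then
\begin{equation}
\label{eq:localized}
\eps^{-n-2}\,G_\infty\circ f_\eps^\sharp\longrightarrow\tfrac12\delta_{q_0}(q)\,g_0(p,p).
\end{equation}
Both cases contradict \eqref{eq:noform}. This proves the first assertion.

\emph{Step 4: bounded functions.}
Let $G\in\cC\setminus\pp$ be bounded. On a fibre where $G$ is not constant, it is neither convex nor concave. So we can choose the translation and the chart in Step 3 so that $g_0$ takes a value of either prescribed sign.

Repeat Step 3, taking the weak limit of the uniformly bounded averages before removing the affine part. This limit is independent of $p$ outside $\overline{B_1}$, so $g=0$ and \eqref{eq:localized} holds. Averaging over the maps $L_{(x,0)}$ replaces $\delta_{q_0}$ by a nonnegative bump function. Lemma~\ref{lem:quadratic} now gives the prescribed one of $\qq^+$ and $\qq^-$.
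\end{proof}

\begin{lemma}[Both signs suffice]
\label{lem:both}
Let $\cA$ be a closed class. If $\ww$ contains $\pp$, $\qq^+$ and $\qq^-$, then $\Ham\subset\cA$.
\end{lemma}

\begin{proof}
The closed Lie algebra $\mathfrak e=\ww\cap(-\ww)$ contains all fibrewise polynomials of degree at most two. In a chart, let $Y$ be a nonzero constant vector field, put $w=\langle p,Y\rangle$, and let $x$ be a linear function with $Yx=1$. For a function $a(q)$ compactly supported in the chart,
\[
\{xaw^2,w^k\}-\{aw^2,xw^k\}=(k+2)\,a\,w^{k+1}.
\]
The second entries of both brackets can be cut off outside $\operatorname{supp}a$. By induction, $aw^k\in\mathfrak e$ for all $a$ and $k$. Powers of linear forms span the polynomials, so a partition of unity shows that $\mathfrak e$ contains all fibrewise polynomials with compact support in $q$. These are dense in $C^\infty(T^*Q)$, and Lemma~\ref{lem:wedge}(iv) applies.
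\end{proof}

\section{Maximality of Legendre preserving symplectomorphisms}
\label{sec:max}

We can now answer our question when the added ingredient is a map that may be inverted.

\begin{theorem}[Maximality]
\label{thm:max}
Let $F$ be a symplectomorphism of $T^*Q$. Exactly one of the following holds.
\begin{enumerate}[label=(\roman*)]
\item $F=\tau_\beta\circ f^\sharp$ for a diffeomorphism $f$ of $Q$ and a closed $1$-form $\beta$.
\item The closure of the group generated by $F$ and $\cL$ contains $\Ham$.
\end{enumerate}
For $Q=\R^n$, the Legendre preserving symplectomorphisms form a maximal closed subgroup of the group of all symplectomorphisms of $\R^{2n}$.
\end{theorem}

\begin{proof}
The alternatives exclude each other. Indeed, sending fibres into fibres is a closed condition, and some elements of $\Ham$ violate it.

Suppose that $F$ sends each fibre into a fibre. The image is then open and closed in that fibre, so $F$ permutes the fibres and covers a diffeomorphism of $Q$. Hence $F$ sends graphs of closed $1$-forms to Lagrangian graphs, that is, to graphs of closed $1$-forms. By \cite[Theorem 4.3]{FTA25}, this property is equivalent to (i).

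Otherwise there is $V\in C_c^\infty(Q)$ such that $G=V\circ\pi\circ F$ is not constant on some fibre. Being bounded, $G$ is not in $\pp$. Let $\cA$ be the closed class of maps approximated by the group in (ii). Then $\ww$ contains $\pp$. It also contains $G$, because $\phi_G^t=F^{-1}\circ\tau_{-t\,dV}\circ F$. By Lemma~\ref{lem:wedge}, $\ww$ is an invariant cone. Theorem~\ref{thm:cone} and Lemma~\ref{lem:both} give (ii).

On $\R^n$ every closed $1$-form is exact, so (i) says that $F$ is Legendre preserving. Moreover, on any given ball, each symplectomorphism of $\R^{2n}$ agrees with an element of $\Ham$; see \cite[Section 7.2]{Gui19}. This proves the last statement.
\end{proof}

\section{Hamiltonian realizations of time reversal}
\label{sec:reversal}

For a reservoir that only runs forward, Theorem~\ref{thm:cone} provides kinetic energies of one sign. A periodic flow is reversed by running it for the rest of its period. We therefore look for periodic flows generated by elements of $\qq^++\pp$.

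\subsection{Oscillators on non-compact manifolds}

On a product $N\times\R$, one can use a harmonic oscillator in the second factor. In general, as for a punctured torus, no such product structure exists. We let points oscillate along the flow lines of a vector field, cut into segments by transverse discs. The centre of oscillation must jump across each disc. Near the rim of a disc, where two segments merge, we compensate for the jump by a magnetic term.

\begin{lemma}[Canonical pair]
\label{lem:pair}
Let $Q$ be non-compact and let $Q_0\subset Q$ be compact. There are smooth vector fields $X_1,X_2$ with $X_1$ nowhere zero, smooth functions $f_1,f_2$, a closed set $\Delta\subset Q$ and a constant $C>0$ such that:
\begin{enumerate}[label=(\roman*)]
\item $[X_1,X_2]=0$ and $X_1f_2-X_2f_1=1$ outside $\Delta$;
\item $f_1^2+f_2^2<C^2$ on $Q_0$;
\item for $q\in Q_0$ and $|s_1|,|s_2|\le2C$, the point $\exp(s_2X_2)\exp(s_1X_1)q$ is defined and lies outside $\Delta$.
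\end{enumerate}
\end{lemma}

\begin{proof}
If $n=1$, then $Q=\R$, and we take $X_1=\partial_q$, $X_2=0$, $f_1=0$, $f_2=q$ and $\Delta=\emptyset$. Let $n\ge2$. A connected non-compact manifold carries a smooth function $h$ without critical points \cite{Hir61}. Choose a vector field $X$ with $Xh=1$.

\emph{Step 1: transverse discs.}
Take a locally finite family of relatively compact flow boxes $T_i=\{|y|<4\}\times I_i$, with coordinates $(y,h)$, $y\in\R^{n-1}$, in which $X=\partial_h$. Choose them, and pairwise distinct levels $c_{i,-}<c_{i,+}$ in $I_i$, so that the sets
\[
T_i'=\{|y|<1\}\times(c_{i,-},c_{i,+})
\]
cover $Q$. For $j=(i,\pm)$ we use the coordinates of $T_i$ and put
\[
D_j=\{|y|\le r_j,\ h=c_j\},\qquad 2<r_j<3 .
\]

An orbit of $X$ meets each level of $h$ at most once. Hence the function $|y|^2$ on $\{|y|<4,\ h=c_j\}$ extends to a smooth $X$-invariant function $\varrho_j$ on the open union of the orbits through this set. By the theorems of Sard and Fubini, the radii can be chosen so that $(r_j^2)_{j\in J}$ is a regular value of $(\varrho_j)_{j\in J}$ for every finite set $J$. Along any orbit, the differentials $d\varrho_j$ belonging to the rims $\partial D_j$ that it meets are then linearly independent.

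Choose $a_j>0$ so small that the slabs
\[
N_j=\{|y|\le3,\ |h-c_j|\le a_j\}
\]
lie in their flow boxes and have pairwise disjoint neighbourhoods there.

We may assume that $Q_0$ misses all the slabs. Indeed, their centres form a closed discrete set, and finitely many of them lie in $Q_0$. Since $Q$ is connected, $n\ge2$ and $Q_0\ne Q$, a diffeomorphism moves $Q_0$ off all the centres. Radial expansions about the centres, supported in finitely many of the disjoint neighbourhoods, then move it off the slabs. The assertion of the lemma is invariant under diffeomorphisms. Having done this, set $C=1+\max_{Q_0}|h|$.

\emph{Step 2: fields transverse to the rims.}
For each $i$ there is a vector field $v_i(y)$ on $\R^{n-1}$, compactly supported in $\{|y|<2\}$, with the following property. At every point of a rim $\partial D_j$ that lies in $T_i$ and has $c_{i,-}\le h\le c_{i,+}$, we have $d\varrho_j(v_i)\le0$, with strict inequality if $|y|<1$.

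To construct it, fix $y$ with $|y|\le1$. By linear independence, some vector $v$ has $d\varrho_j(v)<0$ for all the finitely many rims met by the segment $\{y\}\times[c_{i,-},c_{i,+}]$. Nearby segments meet no other rims, so $v$ works for them too. Sum finitely many such vectors with nonnegative bump functions.

On the level $h=c_j$, let $Y_j^0$ be the sum of the fields $v_i$ over all $i$ with $c_{i,-}<c_j<c_{i,+}$. Here $v_i$ is viewed as tangent to that level inside $T_i$, and is extended by zero. Since the $T_i'$ cover $Q$, the field $Y_j^0$ points strictly inward along $\partial D_j$. Choose $r_j'\in(2,r_j)$ such that $Y_j^0\varrho_j<0$ on the annulus $r_j'\le|y|\le r_j$.

Let $w_j(y)\ge0$ be smooth, compactly supported in $\{|y|<r_j\}$, and equal to $2C$ on $\{|y|\le r_j'\}$. Integrate along $Y_j^0$ from the rim across the annulus, and extend smoothly to the inside. This gives a function $\varphi_j(y)$, compactly supported in $\{|y|<r_j\}$, with
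\begin{equation}
\label{eq:transport}
Y_j^0\varphi_j=-w_j\qquad\text{for }|y|\ge r_j' .
\end{equation}

\emph{Step 3: commuting fields.}
Let $\beta_j(h)\ge0$ be smooth and supported in $a_j/2<|h-c_j|<a_j$, with integral $1$ on each side of $c_j$. Put
\[
m=\sum_jw_j(y)\beta_j(h),\qquad X_1=\frac{X}{1+m},\qquad
\Delta=\bigcup_j\{|y|\le r_j',\ |h-c_j|\le a_j/2\}.
\]

On $T_i$, use the coordinates $(y,\theta)$ with $\theta=\int_{c_{i,-}}^h(1+m)\,dh$, so that $X_1=\partial_\theta$. Let $\tilde v_i=v_i(y)\cdot\partial_y$ in these coordinates; it commutes with $X_1$. Let $\kappa_i(h)$ be a cutoff equal to $1$ on $[c_{i,-},c_{i,+}]$ and supported in $(c_{i,-}-a_{i,-}/2,\ c_{i,+}+a_{i,+}/2)$. Define
\[
Y=\sum_i\kappa_i\tilde v_i .
\]
The part of the support of $\kappa_i\tilde v_i$ on which $h\notin(c_{i,-},c_{i,+})$ lies in $\Delta$. Consequently $[X_1,Y]=0$ outside $\Delta$. For the same reason, at points of the level $h=c_j$ outside $\Delta$, the field $Y$ differs from $Y_j^0$ by a multiple of $X$.

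Regard $\varphi_j$ as a function on $N_j$. The part of $N_j$ with $|y|>r_j'$ misses $\Delta$, and there $X_1Y\varphi_j=YX_1\varphi_j=0$. So $Y\varphi_j$ can be computed at $h=c_j$, and \eqref{eq:transport} gives
\begin{equation}
\label{eq:Yphi}
Y\varphi_j=-w_j\qquad\text{on }N_j\cap\{|y|>r_j'\}.
\end{equation}

\emph{Step 4: the functions.}
Let $\gamma_j(h)$ be smooth and supported in $|h-c_j|<a_j/2$, with integral $2$. Define a function and a $1$-form by
\[
k=h+\sum_jw_j(y)\int_{c_j-a_j}^h(\beta_j-\gamma_j),\qquad
\alpha=\sum_j\varphi_j(y)\gamma_j(h)\,dh .
\]
In each sum the $j$th term is supported in the interior of $N_j$. Outside $\Delta$, the terms containing $\gamma_j$ are nonzero only where \eqref{eq:Yphi} applies. Hence, outside $\Delta$,
\[
X_1k=\frac{1+m-\sum_jw_j\gamma_j}{1+m},\qquad
d\alpha(X_1,Y)=-\sum_j\gamma_j\,(Y\varphi_j)\,X_1h=\frac{\sum_jw_j\gamma_j}{1+m}.
\]
For $\delta>0$ set
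\[
X_2=\delta Y,\qquad f_1=\delta^{-1}\alpha(X_1),\qquad f_2=k+\alpha(Y).
\]
Outside $\Delta$ we have $X_1f_2-X_2f_1=X_1k+d\alpha(X_1,Y)=1$, which proves (i). On $Q_0$ we have $f_1=0$ and $f_2=h$, which proves (ii).

Finally, a point $q\in Q_0$ lies in some $T_i'$, so its $X_1$-orbit reaches $\Delta$ in both time directions. Since $q$ lies outside the slabs, the orbit must first cross a full bump of some $\beta_j$ at a value of $y$ where $w_j=2C$. This takes time greater than $2C$. The points $\exp(s_1X_1)q$ with $q\in Q_0$ and $|s_1|\le2C$ thus form a compact set disjoint from $\Delta$. Taking $\delta$ small gives (iii).
\end{proof}

\begin{proposition}[Periodic Hamiltonians]
\label{prop:periodic}
With the data of Lemma~\ref{lem:pair}, put
\[
H_M=\tfrac12(u_1^2+u_2^2),\qquad u_i=\langle p,X_i\rangle+Mf_i .
\]
For every compact $K\subset\pi^{-1}(Q_0)$ and all sufficiently large $M$, the flow of $H_M$ is defined on $K$ for all times, and $\phi_{H_M}^{2\pi/M}$ is the identity on $K$.
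\end{proposition}

\begin{proof}
Outside $\pi^{-1}(\Delta)$, part (i) of the lemma gives
\[
\{u_2,u_1\}=\langle p,[X_1,X_2]\rangle+M(X_1f_2-X_2f_1)=M .
\]
So the Hamiltonian vector fields of $u_1$ and $u_2$ commute there. Their flows cover those of $X_1$ and $X_2$, and exist as long as the latter do.

Let $z\in K$. By part (iii), the point $Z(s_1,s_2)=\phi^{s_2}_{u_2}\phi^{s_1}_{u_1}(z)$ is defined and lies outside $\pi^{-1}(\Delta)$ for $|s_1|,|s_2|\le2C$. On this square, $\partial Z/\partial s_i$ is therefore the Hamiltonian vector field of $u_i$, and
\[
u_1(Z)=u_1(z)-Ms_2,\qquad u_2(Z)=u_2(z)+Ms_1 .
\]
The curve $Z(s(t))$ solves Hamilton's equations for $H_M$ when
\[
\dot s_1=u_1(z)-Ms_2,\qquad \dot s_2=u_2(z)+Ms_1 .
\]
The solution with $s(0)=0$ has period $2\pi/M$ and traces a circle of radius $M^{-1}\sqrt{u_1(z)^2+u_2(z)^2}$. By part (ii), this radius is less than $C$ for all $z\in K$ once $M$ is large. The circle then stays in the square.
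\end{proof}

\begin{proposition}[Time reversal]
\label{prop:reversal}
Let $Q$ be non-compact and let $\cA$ be a closed class. If $\ww$ contains $\pp$ and one of $\qq^+$, $\qq^-$, then $\Ham\subset\cA$.
\end{proposition}

\begin{proof}
Suppose $\qq^+\subset\ww$. Let $U\subset Q$ be a connected open set with compact closure, and apply Lemma~\ref{lem:pair} with $Q_0=\overline U$. Then $H_M\in\qq^++\pp\subset\ww$.

Let $\Omega\subset T^*U$ be open and relatively compact, and take $M$ as in Proposition~\ref{prop:periodic} for $K=\overline\Omega$. For $t\ge0$ and large integers $l$, we have $\phi_{H_M}^{-t}=\phi_{H_M}^{2\pi l/M-t}$ on $\Omega$. Hence $-H_M\in\ww(\Omega)$. Modulo $\pp$,
\[
-\langle p,X_1\rangle^2=-2H_M+\langle p,X_2\rangle^2 ,
\]
so $-\langle p,X_1\rangle^2\in\ww(\Omega)$. This function does not depend on $\Omega$. By Lemma~\ref{lem:wedge}(ii), it belongs to $\ww(T^*U)$.

The cone $\ww(T^*U)$ is an invariant cone on the manifold $U$. By Lemma~\ref{lem:quadratic}, it contains all negative semidefinite forms over $U$. Such sets $U$ exhaust $Q$, so $\qq^-\subset\ww$, and Lemma~\ref{lem:both} applies. If instead $\qq^-\subset\ww$, reverse all signs.
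\end{proof}

\subsection{The dichotomy}

Combining Theorem~\ref{thm:cone} with Proposition~\ref{prop:reversal} gives our main theorem.

\begin{theorem}
\label{thm:main}
Let $Q$ be a connected non-compact manifold and let $H_0\in C^\infty(T^*Q)$. Exactly one of the following holds.
\begin{enumerate}[label=(\roman*)]
\item $H_0$ is affine in $p$, and every update of the Legendre-driven reservoir sends fibres to fibres.
\item The Legendre-driven reservoir with drift $H_0$ is universal.
\end{enumerate}
\end{theorem}

\begin{proof}
If $H_0\in\pp$, the equation for $\dot q$ does not involve $p$. Updates then send fibres to fibres, and the reservoir is not universal.

If $H_0\notin\pp$, then by Lemma~\ref{lem:wedge} the cone $\ww$ is an invariant cone different from $\pp$. It contains $\qq^+$ or $\qq^-$ by Theorem~\ref{thm:cone}. Proposition~\ref{prop:reversal} gives universality.
\end{proof}

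\subsection{The obstruction on compact manifolds}

\begin{theorem}
\label{thm:closed}
Let $Q$ be compact and let $H_0\in C^\infty(T^*Q)$.
\begin{enumerate}[label=(\roman*)]
\item If $H_0$ is convex on every fibre, or concave on every fibre, the reservoir is not universal. In fact there are $\Phi\in\Ham$ and a compact set $K$ such that $\Phi$ is not a uniform limit of updates on $K$.
\item If $H_0$ is bounded, or is a polynomial of degree at most two in $p$, the reservoir is universal in all other cases.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (ii) follows from Lemma~\ref{lem:both}, together with Theorem~\ref{thm:cone} in the bounded case and Lemma~\ref{lem:quadratic} in the quadratic case.

For (i), conjugation by $(q,p)\mapsto(q,-p)$ replaces a Hamiltonian $H$ by $-H(q,-p)$. So we may assume that $H_0$ is convex. Fix a Riemannian metric, a function $\psi\in C^\infty(Q)$ and a point $q$ with $d\psi(q)\ne0$. Put $K=L_\psi\cup L_{-\psi}$. Consider the following property of a continuous map $\Psi:K\to T^*Q$:
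\begin{equation}
\label{eq:arrow}
\text{there are }x_+,x_-\in Q\text{ with }\ \pi\Psi\bigl(x_\pm,\pm d\psi(x_\pm)\bigr)=q\ \text{ and }\ \psi(x_+)\le\psi(x_-).
\end{equation}
Since $Q$ is compact, this property passes to uniform limits.

First let $\Psi$ be the time-$T$ map of a Tonelli Hamiltonian. This means a smooth time-dependent Hamiltonian with positive definite fibre Hessian, superlinear growth and complete flow. By Tonelli's theorem, action minimizers with fixed or free initial point exist and are projections of orbits \cite{Mat91}. Let $c(x)$ be the least action of a curve from $x$ at time $0$ to $q$ at time $T$, and let $x_\pm$ minimize $c\pm\psi$. By the first variation formula, the corresponding minimizers have initial momenta $\pm d\psi(x_\pm)$. Adding the inequalities
\[
c(x_+)+\psi(x_+)\le c(x_-)+\psi(x_-),\qquad c(x_-)-\psi(x_-)\le c(x_+)-\psi(x_+)
\]
gives \eqref{eq:arrow}.

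Now let $\Psi$ be an update defined on $K$. Up to an arbitrarily small error on $K$, smoothing in time makes it the time-$T$ map of a smooth fibrewise convex Hamiltonian $H_t$. The orbits starting in $K$ stay in $\{|p|<R\}$ for some $R$. Replace $H_t$ by
\[
\chi(|p|)H_t+\eta|p|^2+C\kappa(|p|),\qquad\eta>0 .
\]
Here $\chi$ is a cutoff equal to $1$ on $[0,R+1]$ and to $0$ beyond $R+2$. The function $\kappa$ is smooth, vanishes on $[0,R]$, and has $\kappa''>0$ beyond $R$. For large $C$ this Hamiltonian is Tonelli; its flow is complete because $|p|$ is conserved where $|p|>R+2$. As $\eta\to0$, its flow on $K$ converges to that of $H_t$. Hence every update defined on $K$ satisfies \eqref{eq:arrow}.

Finally, for small $t>0$, let $\Phi\in\Ham$ agree on $K$ with the backward geodesic flow $\phi^{-t}_{|p|^2/2}$. The equations in \eqref{eq:arrow} become $\exp_{x_\pm}(\mp t\nabla\psi(x_\pm))=q$. They force $x_\pm=q\pm t\nabla\psi(q)+O(t^2)$ in a chart. Then
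\[
\psi(x_+)-\psi(x_-)=2t|\nabla\psi(q)|^2+O(t^2)>0,
\]
so $\Phi$ violates \eqref{eq:arrow}.
\end{proof}

\begin{remark}[Removing one fibre]
Let $Q$ be compact, let $H_0\notin\pp$, and let $q_0\in Q$. Theorem~\ref{thm:main} applies to $Q\setminus\{q_0\}$. So if a Hamiltonian isotopy keeps a compact set $K$ away from the single fibre $T_{q_0}^*Q$, its endpoint is a $C^\infty$ limit of updates on $K$.
\end{remark}

\begin{remark}[Scope]
On compact manifolds we have not classified the drifts that fall under neither part of Theorem~\ref{thm:closed}. Theorem~\ref{thm:max} uses $F^{-1}$ as well as $F$. None of our results bounds the number or the size of the inputs.
\end{remark}

\appendix
\section{Newtonian dynamics is universal exactly on non-compact manifolds}
\label{app:newton}

When the drift is a kinetic energy, the vector fields $A_i$ in \eqref{eq:update} are not needed. Fix a Riemannian metric on $Q$, which need not be complete, and let $H_0=\frac12|p|^2$. A \textbf{Newtonian update} is a map \eqref{eq:update} with all $A_i=0$. It is the solution map of $\nabla_{\dot q}\dot q=-\nabla V_t(q)$ for a potential that is piecewise constant in time. Its \textbf{duration} is $t_1+\dots+t_k$.

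\begin{theorem}
\label{thm:newton}
For a connected Riemannian manifold $Q$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $Q$ is non-compact.
\item On every compact set, every element of $\Ham$ is a $C^\infty$ limit of Newtonian updates whose durations tend to zero.
\item On every compact set, every element of $\Ham$ is a uniform limit of Newtonian updates.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (ii) implies (iii), and (iii) implies (i) by Theorem~\ref{thm:closed}. Assume (i). Let $\cA$ be the closed class of maps approximated as in (ii), and let $\ww$ be its cone. By Proposition~\ref{prop:reversal}, it suffices to show that $\ww$ contains $\pp$ and $\qq^+$.

For $\lambda>0$, let $\cC_\lambda$ consist of those $G$ for which, for all $t\ge0$ and $\eta>0$, the map $\phi^t_G$ is approximated on compact subsets of its domain by Newtonian updates of duration at most $\lambda t+\eta$. As in Lemma~\ref{lem:wedge}, the sets $\cC_\lambda$ are closed and convex, and $\cC_\lambda+\ww\subset\cC_\lambda$. They increase with $\lambda$, and their intersection is $\ww$. They are invariant under composition with any symplectomorphism that lies in $\cA$ together with its inverse.

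For $V\in C_c^\infty(Q)$ we have $\lambda H_0+V\in\cC_\lambda$. Letting $\lambda\to0$ gives $V\in\ww$, and hence $\tau_{dV}\in\cA$. Therefore
\[
\lambda H_0\circ\tau_{dV/\lambda}-\frac{|dV|^2}{2\lambda}=\lambda H_0+\langle p,\nabla V\rangle
\]
lies in $\cC_\lambda$. Letting $\lambda\to0$ again gives $\langle p,\nabla V\rangle\in\ww$.

Let $\mathfrak g$ be the Lie algebra of vector fields $A$ with $\pm\langle p,A\rangle\in\ww$. For $V\in C_c^\infty(Q)$, it contains $\nabla V$ and
\[
[\nabla V,\nabla(V^2/2)]=|\nabla V|^2\nabla V .
\]
Let $x\in C_c^\infty(Q)$ agree, on a small coordinate box, with the distance from a nearby point outside the box. Choose the coordinates $(x,y)$ of the box so that $\nabla x=\partial_x$. Take $V=x+ta$, with $a$ compactly supported in the box. The term linear in $t$ is $\nabla a+2(\partial_xa)\partial_x$. Hence $b\,\partial_x\in\mathfrak g$ for every $b$ that is compactly supported in the box and has $\int b\,dx=0$ for all $y$.

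For a general compactly supported $b$, put $\bar b(y)=\int b\,dx$, and let $\chi(y)$ be a cutoff equal to $1$ on $\operatorname{supp}\bar b$. Choose compactly supported functions $b_1(x),b_2(x)$ of integral zero with $\int(b_1b_2'-b_2b_1')\,dx=1$. Then
\[
b\,\partial_x-[\bar b\,b_1\partial_x,\ \chi\,b_2\partial_x]
\]
has a coefficient with zero integral in $x$. So $b\,\partial_x\in\mathfrak g$. The gradients of $n$ suitable distance functions form a local frame. By a partition of unity, $\mathfrak g$ contains all compactly supported vector fields, and thus $\pp\subset\ww$.

Each $\cC_\lambda$ is now an invariant set, and it contains $\lambda H_0$. Lemma~\ref{lem:quadratic} gives $\qq^+\subset\cC_\lambda$ for every $\lambda>0$. Hence $\qq^+\subset\ww$.
\end{proof}

\end{document}
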